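# A RELAXED HYBRID PROXIMAL METHOD AND THE BEST POSSIBLE GUARANTEE FOR MINIMIZING INTEGRAL FUNCTIONALS OVER FIXED POINT SETS IN $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a bounded function $f$ over $X\cap\operatorname{Fix}(T)$, where $X$ is a bounded subset of a uniformly convex Banach space and $T$ is a nonexpansive operator known only through its values. We introduce a barycentric envelope $\widehat f$, which agrees with $f$ on $X$ for closed convex problems in Hilbert space. We propose a relaxed hybrid proximal method that finds an $\varepsilon$-fixed point at which $\widehat f$ exceeds the optimal value by at most $\varepsilon$. In $L^p$, $1<p<\infty$, it uses $O(\varepsilon^{-\max\{2,p\}})$ evaluations of $T$, and this order is optimal for deterministic methods in the worst case over $X$. For integral objectives with pointwise and integral constraints in $L^p[0,1]$, we prove that $\widehat f$ is the largest lower semicontinuous function for which any method with finitely many evaluations, randomized or not, gives such a guarantee. For the nearest fixed point problem in $L^p[0,1]$, the best approximation factor is exactly Franchetti's constant $C_p$, and Halpern's iteration attains it. In $\ell_p^d$, a smaller factor requires exponentially many evaluations in $d$ if the evaluations may contain a small fixed error.

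2020 *Mathematics Subject Classification.* 47H09, 47J25, 65K10, 90C60.

*Key words and phrases.* Minimization problem, fixed point set, nonexpansive, proximal mapping, uniformly convex space, approximation factor.

## 1. Introduction

Let $E$ be a real Banach space. We study the problem

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& x\in X\cap\operatorname{Fix}(T)\end{array}\tag{1.1}$$

under the following assumptions:

(A1) $E$ is uniformly convex, and $X\subset E$ has diameter at most $D\in(0,\infty)$.

(A2) $f:X\to\mathbb R$ is bounded.

(A3) $T:E\to E$ is nonexpansive and $X\cap\operatorname{Fix}(T)\ne\emptyset$.

We write $f^*(T)$ for the infimum in (1.1).

In a Hilbert space, Yamada's hybrid steepest descent method [24] minimizes a smooth strongly convex function over $\operatorname{Fix}(T)$ with one evaluation of $T$ per step. Iiduka and Yamada [10] equipped it with a conjugate gradient direction $d_n$. Nimana, Paeko and Petrot [15] added a bounded closed convex constraint $X$ and proved that, for suitable parameters,

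$$x_{n+1}=P_X\big((1-\lambda_n)x_n+\lambda_nT(x_n+\mu\alpha_nd_n)\big)$$

converges strongly to the solution of (1.1). Their proof uses the nonexpansiveness of both $P_X$ and the gradient step. Neither property is generally available in other spaces.

For this reason, Banach space versions of such methods usually address a different problem. Browder–Halpern schemes lead to the sunny nonexpansive retraction instead of the nearest fixed point [19], and gradient-type schemes lead to variational inequalities for accretive operators [1]. Matsushita and Takahashi [12] do reach the nearest fixed point. However, each of their steps uses the convex hull of a whole set of approximate fixed points, which finitely many values of $T$ do not determine. The complexity bounds for non-Euclidean norms in [3, 8] concern only the residual $\|x-Tx\|$. Simultaneous bounds on objective value and infeasibility are known for related Euclidean problems [20, 25].

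We ask exactly how much of the objective can be controlled by finitely many evaluations of $T$. Call $g:E\to\mathbb R\cup\{+\infty\}$ a *guarantee* if, for each $\varepsilon>0$, some method returns, for every $T$ satisfying (A3), a point $x$ with

$$\|x-Tx\|\le\varepsilon\qquad\text{and}\qquad g(x)\le f^*(T)+\varepsilon.\tag{1.2}$$

Methods are defined in Section 2. A larger $g$ is a stronger guarantee. Ideally $g=f$ on $X$ and $g=+\infty$ elsewhere, while $g=f-c$ and $g=f/c$ express additive and multiplicative approximation.

We define a barycentric envelope $\widehat f$ and prove the following results.

1. Under (A1)–(A3), $\widehat f$ is a guarantee. In $L^p$, our method needs $O_p((D/\varepsilon)^{\max\{2,p\}})$ evaluations for $\varepsilon\le D$ (Theorem 3.3).
2. For integral objectives with pointwise and integral constraints in $L^p[0,1]$, every lower semicontinuous guarantee satisfies $g\le\widehat f$ (Theorem 4.2). Thus our guarantee is the best possible for each individual pair $(f,X)$ of this kind.
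3. For a suitable $X\subset L^p[0,1]$, no deterministic method attains $\widehat f$ with a smaller order of evaluations (Theorem 4.3).
4. In $L^p[0,1]$, the best additive error for $f(x)=\int\varphi(x(t))\,dt$ under constant bounds is given by a scalar formula (Corollary 5.2). The best approximation factor for the nearest fixed point is Franchetti's constant (Theorem 5.4).

Several ingredients come from earlier work. Our barycenters are minimal points in the sense of Beauzamy and Maurey [2], and the case $f=0$ of Proposition 3.1 is in the spirit of their theory. Switching between feasibility and objective steps goes back to Polyak [18], and proximal steps of prescribed length are studied in [6]. The oscillating functions in Section 4 extend Opial's example [16]. The chain construction follows the resisting oracle technique of [14, 17], and the use of concentration against inexact oracles is as in [22]. Franchetti [5] computed $C_p$ as a projection constant and radial constant of $L^p$.

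## 2. Preliminaries

Fix $p\in(1,\infty)$ and put $q=\max\{2,p\}$. When $E$ is an $L^p$ space we use its own exponent, and when $E$ is a Hilbert space we take $p=2$.

A *deterministic method* knows $E$, $X$ and $f$. It evaluates $T$ at adaptively chosen points, stops after finitely many evaluations for every nonexpansive $T$, and returns a point of $E$. Its other computations are unrestricted. A *randomized method* is a deterministic method drawn at random independently of $T$, with the usual measurability assumptions. In the definition of a guarantee we allow randomized methods that satisfy (1.2) with probability at least $1/2$ for each $T$ satisfying (A3).

We use four known results.

**Proposition 2.1** ([23, Theorem 2]). *Let $E$ be uniformly convex and $r>0$. There is a continuous strictly increasing function $\omega$ with $\omega(0)=0$ such that*

$$\Big\|\frac{x+y}{2}\Big\|^p\le\frac{\|x\|^p+\|y\|^p}{2}-\omega(\|x-y\|)\qquad(\|x\|,\|y\|\le r).\tag{2.1}$$

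From now on, $\omega$ corresponds to $r=3D$. In an $L^p$ space we may take

$$\omega(s)=(s/2)^p\quad(p\ge2),\qquad \omega(s)=\tfrac18p(p-1)(6D)^{p-2}s^2\quad(p<2).\tag{2.2}$$

The first choice is Clarkson's inequality. For the second, put $m=\max\{|x|,|y|\}$. The pointwise midpoint gap is at least $\frac18p(p-1)m^{p-2}(x-y)^2$. Hölder's inequality gives $\|x-y\|^2\le\|m\|^{2-p}\int_{\{m>0\}} m^{p-2}(x-y)^2$, and $\|m\|\le6D$.

**Proposition 2.2** ([4]). *Let $Z\subset E$ be nonempty, convex and weakly compact, and let $\mathcal P$ be a nonempty convex set. If $L:Z\times\mathcal P\to\mathbb R$ is convex and weakly lower semicontinuous in its first variable and concave in its second, then $\min_Z\sup_{\mathcal P}L=\sup_{\mathcal P}\min_ZL$.*

**Proposition 2.3** ([11]). *Let $h_1,\dots,h_k$ be integrable on an interval $I$, and let $\theta_1,\dots,\theta_m\ge0$ have sum $1$. There is a measurable partition $A_1,\dots,A_m$ of $I$ with $\int_{A_i}h_j=\theta_i\int_Ih_j$ for all $i,j$.*

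**Proposition 2.4** ([5, 13]; see [21, Section 1]). *On every probability space, $\|\xi-\mathbb E\xi\|_p\le C_p\|\xi\|_p$ for all $\xi\in L^p$, where*

$$C_p=\max_{0<\beta<1}\big(\beta^{p-1}+(1-\beta)^{p-1}\big)^{\frac1p}\big(\beta^{\frac1{p-1}}+(1-\beta)^{\frac1{p-1}}\big)^{1-\frac1p}\in[1,2].\tag{2.3}$$

We have $C_2=1$. For $p\ne2$, the equality case of Hölder's inequality shows that $C_p>1$. For example, $C_3=1.0957\ldots$ and $C_4=1.2115\ldots$.

We now define the envelope. Let $\mathcal P$ be the set of finitely supported probability measures on $X$. For $\nu\in\mathcal P$, the function

$$G_\nu(z)=\int\|z-y\|^p\,d\nu(y)$$

is continuous, coercive and strictly convex. Its unique minimizer is the *barycenter* $\operatorname{bar}(\nu)$. For $k=2,3$, put

$$Z_k=\{z\in E:\|z-y\|\le kD\text{ for all }y\in X\}.$$

These sets are convex and weakly compact. Since $\min G_\nu\le D^p$, the barycenter lies within $D$ of some point of $X$, and hence $\operatorname{bar}(\nu)\in Z_2$. Comparing the minimum of $G_\nu$ with its value at a midpoint and using (2.1), we obtain

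$$G_\nu(w)-G_\nu(\operatorname{bar}(\nu))\ge2\omega(\|w-\operatorname{bar}(\nu)\|)\qquad(w\in Z_3).\tag{2.4}$$

The *barycentric envelope* of $f$ is

$$\widehat f(z)=\inf\Big\{\liminf_{k\to\infty}\int f\,d\nu_k:\ \nu_k\in\mathcal P,\ \operatorname{bar}(\nu_k)\to z\Big\},\tag{2.5}$$

with $\inf\emptyset=+\infty$. Equivalently, it is the largest lower semicontinuous function satisfying $\widehat f(\operatorname{bar}(\nu))\le\int f\,d\nu$ for all $\nu\in\mathcal P$. It does not depend on $T$.

## 3. The proposed method and its convergence

We first construct a replacement for both the projection and the gradient step. For $w\in Z_3$ and $\alpha\ge0$, set

$$H_\alpha(z)=\sup_{y\in X}\big\{\|z-y\|^p-\|w-y\|^p-\alpha f(y)\big\},\qquad \Pi_\alpha w=\operatorname*{argmin}_{z\in E}H_\alpha(z).\tag{3.1}$$

**Proposition 3.1.** *Assume (A1) and (A2), and let $w\in Z_3$. The point $\Pi_\alpha w$ exists, is unique, belongs to $Z_2$ and depends continuously on $\alpha\ge0$. Moreover, $\widehat f(\Pi_\alpha w)$ is finite, and for every $y\in X$,*

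$$\|\Pi_\alpha w-y\|^p\le\|w-y\|^p-2\omega(\|\Pi_\alpha w-w\|)-\alpha\big(\widehat f(\Pi_\alpha w)-f(y)\big).\tag{3.2}$$

*Proof.* Define

$$L(z,\nu)=G_\nu(z)-G_\nu(w)-\alpha\int f\,d\nu,\qquad V=\sup_{\nu\in\mathcal P}L(\operatorname{bar}(\nu),\nu).$$

Then $H_\alpha(z)=\sup_\nu L(z,\nu)\ge V$ for every $z\in E$. All barycenters lie in $Z_2$, so Proposition 2.2 gives a point $\bar z\in Z_2$ with $H_\alpha(\bar z)=V$. Thus $\bar z$ minimizes $H_\alpha$ on $E$.

By Proposition 2.1, the functions inside the supremum in (3.1) satisfy a common strict midpoint inequality on each bounded set. Their supremum satisfies it too. Hence the minimizer is unique, and

$$H_\alpha(z)-H_\alpha(\bar z)\ge2\omega(\|z-\bar z\|)\qquad(z\in Z_2).$$

Since $|H_\alpha-H_{\alpha'}|\le|\alpha-\alpha'|\sup_X|f|$, adding this inequality for $\alpha$ and $\alpha'$ gives

$$2\omega(\|\Pi_\alpha w-\Pi_{\alpha'}w\|)\le|\alpha-\alpha'|\sup_X|f|.$$

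This proves continuity in $\alpha$.

Now choose $\nu_k$ with $L(z_k,\nu_k)\to V$, where $z_k=\operatorname{bar}(\nu_k)$. By (2.4),

$$2\omega(\|\bar z-z_k\|)\le L(\bar z,\nu_k)-L(z_k,\nu_k)\le V-L(z_k,\nu_k)\to0.$$

Therefore $z_k\to\bar z$, and $\widehat f(\bar z)$ is finite because $f$ is bounded. A second application of (2.4) gives

$$L(z_k,\nu_k)\le-2\omega(\|w-z_k\|)-\alpha\int f\,d\nu_k.$$

Letting $k\to\infty$, we get $H_\alpha(\bar z)=V\le-2\omega(\|w-\bar z\|)-\alpha\widehat f(\bar z)$. This is (3.2). $\square$

---

**Algorithm 1: Relaxed hybrid proximal method**

**Initialization:** Choose $x_1\in X$ and tolerances $\varepsilon,\delta>0$. Put $\bar\alpha:=2D^p/\delta$.

**Step 1:** Compute $w_n:=\frac12(x_n+Tx_n)$.

**Step 2:** If $\|x_n-Tx_n\|>\varepsilon$ or $\|\Pi_0w_n-w_n\|>\varepsilon$, put $\alpha_n:=0$. Otherwise call the index $n$ *productive*, and put

$$\alpha_n:=\max\{\alpha\in[0,\bar\alpha]:\|\Pi_\alpha w_n-w_n\|\le\varepsilon\}.$$

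**Step 3:** Put $x_{n+1}:=\Pi_{\alpha_n}w_n$. Increase $n$ by one and return to **Step 1**.

---

**Remark 3.2.** (i) The algorithm is well defined. Suppose $x_n\in Z_2$ and take $y\in X\cap\operatorname{Fix}(T)$. Then $\|w_n-y\|\le2D$, so $w_n\in Z_3$. By Proposition 3.1, the maximum in Step 2 exists and $x_{n+1}\in Z_2$. Each iteration evaluates $T$ once.

(ii) Suppose $E$ is a Hilbert space, $X$ is closed and convex, and $f$ is convex and lower semicontinuous. Barycenters are then ordinary means, so Jensen's inequality gives $\widehat f=f$ on $X$ and $\widehat f=+\infty$ elsewhere. Also,

$$L(\operatorname{bar}(\nu),\nu)=-\|w-\operatorname{bar}(\nu)\|^2-\alpha\int f\,d\nu.$$

The sequence $(z_k)$ in the preceding proof is therefore a minimizing sequence for $\alpha f+\|\cdot-w\|^2$ on $X$. Thus $\Pi_\alpha$ is the usual proximal mapping and $\Pi_0=P_X$. In this setting, Algorithm 1 is a proximal counterpart of the method in [15].

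(iii) We count only evaluations of $T$. Computing $\Pi_\alpha$ and $\widehat f$ may be difficult in general. Proposition 5.1 gives a class for which both reduce to scalar problems.

We can now prove that the envelope is attainable.

**Theorem 3.3.** *Assume (A1)–(A3), and run Algorithm 1 for $N\ge D^p/\omega(\varepsilon)$ iterations. Then some index $n\le N$ is productive. If $x$ minimizes $\widehat f$ among the points $x_{n+1}$ with $n\le N$ productive, then*

$$\|x-Tx\|\le3\varepsilon\qquad\text{and}\qquad\widehat f(x)\le f^*(T)+\delta.$$

*In particular, $\widehat f$ is a guarantee. In an $L^p$ space it suffices to take*

$$N\ge(2D/\varepsilon)^p\quad(p\ge2),\qquad N\ge\frac{48}{p-1}(D/\varepsilon)^2\quad(p<2),$$

*independently of $f$, $\delta$ and the dimension.*

*Proof.* If $n$ is productive, then

$$\|w_n-Tw_n\|\le\|w_n-Tx_n\|+\|x_n-w_n\|=\|x_n-Tx_n\|\le\varepsilon.$$

Since $\|x_{n+1}-w_n\|\le\varepsilon$, it follows that $\|x_{n+1}-Tx_{n+1}\|\le3\varepsilon$.

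It remains to find a productive $n\le N$ with $\widehat f(x_{n+1})\le f^*(T)+\delta$. Suppose there is none. Choose $y\in X\cap\operatorname{Fix}(T)$ with $f(y)\le f^*(T)+\delta/2$, and put $a_n=\|x_n-y\|^p$. By (2.1) and nonexpansiveness,

$$\|w_n-y\|^p\le a_n-\omega(\|x_n-Tx_n\|).$$

For each $n\le N$, either $\alpha_n=0$ or $\widehat f(x_{n+1})-f(y)>\delta/2$. Hence (3.2) yields

$$a_{n+1}\le a_n-\omega(\|x_n-Tx_n\|)-2\omega(\|x_{n+1}-w_n\|)-\alpha_n\delta/2,\tag{3.3}$$

with strict inequality if $\alpha_n>0$. In particular, $a_n\le a_1\le D^p$. We distinguish two cases.

**Case I:** $n$ is not productive. One of the two norms in (3.3) exceeds $\varepsilon$, so $a_{n+1}<a_n-\omega(\varepsilon)$.

**Case II:** $n$ is productive. If $\alpha_n=\bar\alpha$, then (3.3) gives $a_{n+1}<a_n-D^p\le0$, which is impossible. Thus $\alpha_n<\bar\alpha$. Maximality of $\alpha_n$ and continuity in $\alpha$ imply $\|x_{n+1}-w_n\|=\varepsilon$. Again $a_{n+1}<a_n-\omega(\varepsilon)$.

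Summing gives $a_{N+1}<D^p-N\omega(\varepsilon)\le0$, a contradiction. The explicit bounds follow from (2.2). $\square$

## 4. Optimality of the proposed method

In this section $E=L^p[0,1]$. We first show that the envelope cannot be improved for problems of the following form.

(A4) There are sets $K(t)\subset\mathbb R$ and functionals $F_k(x)=\int_0^1\varphi_k(t,x(t))\,dt$, $0\le k\le l$, such that

$$X=\{x\in E:x(t)\in K(t)\text{ a.e.},\ F_1(x)\le0,\dots,F_l(x)\le0\},\qquad f=F_0+\psi.$$

The integrands are integrable for every $x\in E$ satisfying the pointwise constraint, and $\psi:E\to\mathbb R$ is convex and weakly sequentially continuous.

This covers balls, order intervals and their intersections with finitely many closed half-spaces. The term $\psi$ may be zero, or a least squares term involving a compact linear operator.

For $z\ne v$, define

$$T_{z,v}x=z+\big(\|z-v\|-\|x-v\|\big)_+\frac{v-z}{\|v-z\|},\tag{4.1}$$

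and let $T_{z,z}$ be the constant $z$. This operator is nonexpansive and fixes both $z$ and $v$. It takes the value $z$ whenever $\|x-v\|\ge\|z-v\|$.

**Proposition 4.1.** *Assume (A1), (A2) and (A4). Let $\nu\in\mathcal P$ and $z=\operatorname{bar}(\nu)$. There are operators $T_n$ satisfying (A3) such that:*

(i) $\limsup_{n\to\infty} f^*(T_n)\le\int f\,d\nu$.

(ii) *For every randomized method, the probability that its output $x$ on $T_n$ satisfies $T_nx=z$ tends to $1$.*

*Proof.* Let $\nu$ have atoms $y_1,\dots,y_m$ with weights $\theta_1,\dots,\theta_m$. Divide $[0,1]$ into $n$ equal intervals. On each of them, apply Proposition 2.3 to the constant $1$ and all the functions $\varphi_k(\cdot,y_i(\cdot))$. Taking unions gives a partition $A_1^n,\dots,A_m^n$ of $[0,1]$. Put

$$v_n=\sum_{i=1}^m\mathbf 1_{A_i^n}\,y_i.$$

Then $v_n$ satisfies the pointwise constraint and $F_k(v_n)=\sum_i\theta_iF_k(y_i)$ for every $k$. Hence $v_n\in X$.

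The set $A_i^n$ occupies the proportion $\theta_i$ of each of the $n$ intervals. Consequently $\int_{A_i^n}h\to\theta_i\int_0^1h$ for continuous $h$, and by density for all $h\in L^1$. It follows that

$$v_n\rightharpoonup\sum_i\theta_iy_i,\qquad\|x-v_n\|^p\to G_\nu(x)\quad(x\in E).\tag{4.2}$$

By the assumptions on $\psi$, we have $\limsup_nf(v_n)\le\int f\,d\nu$. Thus $T_n=T_{z,v_n}$ satisfies (A3) and (i).

If $x\ne z$, then $G_\nu(x)>G_\nu(z)$, so (4.2) gives $T_nx=z$ for all sufficiently large $n$. Also $T_nz=z$ for all $n$.

Run a deterministic method on the constant operator $z$. Its queries and its output form a finite set, on which $T_n$ equals $z$ for all large $n$. For those $n$, the method has the same run on $T_n$, and its output satisfies $T_nx=z$. Dominated convergence gives (ii) for randomized methods. $\square$

**Theorem 4.2.** *Let $E=L^p[0,1]$, and assume (A1), (A2) and (A4). A lower semicontinuous function $g:E\to\mathbb R\cup\{+\infty\}$ is a guarantee if and only if $g\le\widehat f$.*

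*Proof.* Sufficiency follows from Theorem 3.3.

Conversely, let $g$ be a guarantee. Fix $\nu\in\mathcal P$ and $\varepsilon>0$, and take $z$ and $T_n$ from Proposition 4.1. Consider a method that satisfies (1.2) with probability at least $1/2$. For large $n$, with positive probability its output on $T_n$ satisfies both (1.2) and $T_nx=z$. By Proposition 4.1(i), there is therefore a point $x$ with

$$\|x-z\|\le\varepsilon,\qquad g(x)\le\int f\,d\nu+2\varepsilon.$$

Letting $\varepsilon\to0$ and using lower semicontinuity, we get $g(\operatorname{bar}(\nu))\le\int f\,d\nu$. Since $\widehat f$ is the largest lower semicontinuous function with this property, $g\le\widehat f$. $\square$

Theorem 4.2 concerns what can be ensured after finitely many evaluations. It makes no assertion about convergence without an error bound or stopping rule.

Next we show that the exponent $q=\max\{2,p\}$ in Theorem 3.3 is optimal.

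**Theorem 4.3.** *There is a closed convex set $X\subset L^p[0,1]$ of diameter $4$ with the following property. For every bounded $f$ on $X$ and every deterministic method making at most $N$ evaluations, there is an affine operator $T$ satisfying (A3) for which the output $x$ satisfies*

$$\widehat f(x)=+\infty\qquad\text{or}\qquad\|x-Tx\|\ge(N+1)^{-1/q}.$$

*Proof.* We work in the isometric space $L^p((0,\infty);\ell_p^2)$. Choose unit vectors in $\ell_p^2$ by

$$e_1=(1,0),\ e_2=(0,1)\quad(p\ge2),\qquad e_1=2^{-1/p}(1,1),\ e_2=2^{-1/p}(1,-1)\quad(p<2).$$

Each $x$ has a unique representation $x=x'e_1+x''e_2$ with scalar functions $x',x''$, and $\|x'\|,\|x''\|\le\|x\|$. Moreover,

$$\|\pm e_1+\tau e_2\|^p\le1+\tau^q\qquad(\tau\ge0).\tag{4.3}$$

For $p\ge2$ this is an equality. For $p<2$, the left side is $\frac12(|1+\tau|^p+|1-\tau|^p)\le(1+\tau^2)^{p/2}\le1+\tau^2$.

Let $X=\{x:x''=0,\ \|x\|\le2\}$. The projection $x\mapsto x'e_1$ increases no distance to a point of $X$, so by uniqueness it fixes every barycenter. Thus $\widehat f(x)<\infty$ implies $x''=0$.

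Put $n=N+1$, $s=n^{-1/p}$ and $\tau=n^{-1/q}$. For $1\le k\le n+1$, let $\sigma_k$ take values $\pm1$ on $I_k=(k-1,k]$ and vanish elsewhere. These signs will be chosen below. Define

$$\xi=\frac{s^{p-1}\sigma_n+\sigma_{n+1}}{1+s^p},$$

$$Mx=\sum_{k=1}^{n-1}\langle x',\sigma_k\rangle\sigma_{k+1}e_1+\langle x',\xi\rangle\big(\sigma_{n+1}e_1+\tau\mathbf 1_{I_{n+1}}e_2\big),$$

$$Tx=Mx+s\sigma_1e_1-\tau\mathbf 1_{I_{n+1}}e_2,$$

where $\langle\cdot,\cdot\rangle$ is the integral pairing. The $n$ terms of $Mx$ have disjoint supports, and $\xi$ has dual norm $(1+s^p)^{-1/p}$. By Hölder's inequality, (4.3) and $\tau^q=s^p$,

$$\|Mx\|^p\le\sum_{k=1}^{n-1}\int_{I_k}|x'|^p+\frac{1+\tau^q}{1+s^p}\int_{I_n\cup I_{n+1}}|x'|^p\le\|x\|^p.$$

Hence $T$ is nonexpansive. Direct substitution shows that it fixes $(s\sigma_1+\dots+s\sigma_n+\sigma_{n+1})e_1$. This point has norm $2^{1/p}$ and belongs to $X$.

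We may assume that the method makes exactly $N$ queries $u_1,\dots,u_N$. Write $u_n$ for its output. Once $u_k$ is known, use Proposition 2.3 with weights $\frac12,\frac12$ to choose $\sigma_k$ with $\langle u_i',\sigma_k\rangle=0$ for all $i\le k$. Finally choose $\sigma_{n+1}$ with $\langle u_i',\sigma_{n+1}\rangle=0$ for all $i\le n$. With these choices,

$$Tu_k=\Big(s\sigma_1+\sum_{j<k}\langle u_k',\sigma_j\rangle\sigma_{j+1}\Big)e_1-\tau\mathbf 1_{I_{n+1}}e_2\qquad(k\le n).$$

The right side involves only $\sigma_1,\dots,\sigma_k$. It can therefore be given as the answer to the $k$-th query, and all answers agree with the final operator. If $u_n''=0$, then $\|u_n-Tu_n\|\ge\|(u_n-Tu_n)''\|=\tau$. $\square$

## 5. Some applications

We first compute the envelope and the proximal mapping for separable objectives. Let $a<b$, let $\varphi:[a,b]\to\mathbb R$ be continuous, and put

$$X=\{x\in L^p[0,1]:a\le x\le b\},\qquad f(x)=\int_0^1\varphi(x(t))\,dt.\tag{5.1}$$

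For $s\in[a,b]$, define

$$\widehat\varphi(s)=\min_{a\le u\le s\le v\le b}\frac{(v-s)^{p-1}\varphi(u)+(s-u)^{p-1}\varphi(v)}{(v-s)^{p-1}+(s-u)^{p-1}},\tag{5.2}$$

where the quotient means $\varphi(s)$ if $u=v$.

**Proposition 5.1.** *For (5.1), we have $\widehat f(z)=\int_0^1\widehat\varphi(z(t))\,dt$ on $X$ and $\widehat f=+\infty$ elsewhere. Moreover, for $w\in Z_3$ and almost every $t$,*

$$(\Pi_\alpha w)(t)=\operatorname*{argmin}_{a\le s\le b}\ \max_{a\le y\le b}\big\{|s-y|^p-|w(t)-y|^p-\alpha\varphi(y)\big\}.$$

*Proof.* Real numbers $y_i$ with weights $\theta_i\ge0$ have barycenter $s$ exactly when

$$\sum_i\theta_i=1,\qquad\sum_i\theta_i|y_i-s|^{p-1}\operatorname{sgn}(y_i-s)=0.$$

An extreme solution $(\theta_i)$ has at most two nonzero entries. Hence $\widehat\varphi(s)$ is the least mean of $\varphi$ over finitely supported probability measures on $[a,b]$ with barycenter $s$.

The quotient in (5.2) is jointly continuous in $(u,s,v)$. Writing $u=s-\rho(s-a)$ and $v=s+\rho'(b-s)$ with $\rho,\rho'\in[0,1]$ shows that $\widehat\varphi$ is continuous. Thus $F(z)=\int\widehat\varphi(z(t))\,dt$ is continuous on the closed set $X$.

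Barycenters in $L^p$ are computed pointwise. They therefore lie in $X$ and satisfy $F(\operatorname{bar}(\nu))\le\int f\,d\nu$. This gives $\widehat f\ge F$ on $X$ and $\widehat f=+\infty$ elsewhere.

If $z\in X$ is a simple function, choose an optimal measure in (5.2) for each of its values. Their product defines $\nu\in\mathcal P$ with $\operatorname{bar}(\nu)=z$ and $\int f\,d\nu=F(z)$. Simple functions are dense in $X$, so $\widehat f\le F$.

Finally, let $h(s,w(t))$ denote the maximum in the statement. Choosing $y(t)$ from increasingly fine finite subsets of $[a,b]$ shows that $H_\alpha(z)=\int h(z(t),w(t))\,dt$. The function $h$ is continuous and is strictly convex in its first variable. Its minimizer on $[a,b]$ is therefore unique and continuous in the second variable. Since $\widehat f(\Pi_\alpha w)<\infty$, we have $\Pi_\alpha w\in X$, and pointwise minimization gives the formula. $\square$

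**Corollary 5.2.** *Consider (5.1), and let $c\in\mathbb R$. The following are equivalent.*

(i) *For every $\varepsilon>0$, some method returns, for each $T$ satisfying (A3) and with probability at least $1/2$, a point $x\in X$ with $\|x-Tx\|\le\varepsilon$ and $f(x)\le f^*(T)+c+\varepsilon$.*

(ii) $c\ge\max_{[a,b]}(\varphi-\widehat\varphi)$.

*Proof.* Apply Theorem 4.2 to the function $g$ equal to $f-c$ on $X$ and $+\infty$ elsewhere. By Proposition 5.1, condition (ii) implies $g\le\widehat f$. Testing on constant functions gives the converse. $\square$

**Remark 5.3.** For $\varphi(s)=s$ on $[0,1]$, the best additive error is

$$\max_{0\le s\le1}\Big(s-\frac{s^{p-1}}{s^{p-1}+(1-s)^{p-1}}\Big).$$

It is zero for $p=2$ and equals $0.1501\ldots$ for $p=3$.

We now consider the nearest fixed point problem. Given $u\in E$, call $x$ a *$(C,\varepsilon)$-solution* if

$$\|x-Tx\|\le\varepsilon,\qquad\|x-u\|\le C\operatorname{dist}(u,\operatorname{Fix}(T))+\varepsilon.$$

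An *$\eta$-accurate evaluation* at $x$ returns an arbitrary point within distance $\eta$ of $Tx$.

**Theorem 5.4.** *Let $p\ne2$, and consider nonexpansive operators $T$ with $\operatorname{dist}(u,\operatorname{Fix}(T))\le1$.*

(i) *In any $L^p$ space, let $0<\varepsilon\le1$ and $\lambda=\varepsilon/8$. Halpern's iteration [7] with constant parameter,*

$$x_0=u,\qquad x_{n+1}=\lambda u+(1-\lambda)Tx_n,$$

*gives a $(C_p,\varepsilon)$-solution after $\lceil(8/\varepsilon)\ln(16/\varepsilon)\rceil$ steps. This remains true with $\eta$-accurate evaluations if $\eta\le\varepsilon^2/64$.*

*For the remaining assertions, let $1\le C<C_p$, $\gamma=1-C/C_p$ and $0<\varepsilon,\eta\le\gamma/4$.*

(ii) *In $L^p[0,1]$, no randomized method using finitely many exact evaluations finds a $(C,\varepsilon)$-solution with probability at least $1/2$ for every such $T$.*

(iii) *In $\ell_p^d$, suppose a randomized method using at most $N$ evaluations finds a $(C,\varepsilon)$-solution with probability at least $1/2$ for every such $T$ and all $\eta$-accurate answers. Then*

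$$N\ge\tfrac12e^{\kappa\eta^2d}-2,$$

*where $\kappa>0$ depends only on $p$ and $C$.*

*Proof.* (i) Write $Jw=|w|^{p-1}\operatorname{sgn}w$. We first show that

$$\langle v,Jw\rangle\le0\quad\Longrightarrow\quad\|v\|\le C_p\|v-w\|.\tag{5.3}$$

We may assume $w\ne0$. Put $Qh=\langle h,Jw\rangle w/\|w\|^p$. On $\{w\ne0\}$, apply Proposition 2.4 to $h/w$ with probability density $|w|^p/\|w\|^p$. On $\{w=0\}$ we have $h-Qh=h$. Together these give $\|I-Q\|\le C_p$.

If $\langle v,Jw\rangle\le0$, then $Qv=-rw$ for some $r\ge0$. Since $Qw=w$,

$$v=\frac1{1+r}(I-Q)(v-w)+\frac r{1+r}(v-w),$$

which proves (5.3).

Let $z$ be the fixed point of the contraction $\lambda u+(1-\lambda)T$. For $y\in\operatorname{Fix}(T)$,

$$\langle z-Tz,J(z-y)\rangle=\|z-y\|^p-\langle Tz-y,J(z-y)\rangle\ge0.$$

Since $z-Tz=\frac{\lambda}{1-\lambda}(u-z)$, we may apply (5.3) with $v=u-z$ and $w=y-z$. This gives

$$\|z-u\|\le C_p\operatorname{dist}(u,\operatorname{Fix}(T))\le2,\qquad\|z-Tz\|\le4\lambda.$$

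With $\eta$-accurate evaluations, $\|x_n-z\|\le2(1-\lambda)^n+\eta/\lambda$. For the stated $n$ and $\eta$, this is at most $2\lambda$. Hence $\|x_n-Tx_n\|\le8\lambda=\varepsilon$ and $\|x_n-u\|\le\|z-u\|+\varepsilon$.

(ii) By translation we may take $u=\mathbf 1$. Let $\beta$ attain the maximum in (2.3). Adapting the extremal variable of [13], put

$$A=\beta^{p-1}+(1-\beta)^{p-1},\qquad B=\beta^{\frac1{p-1}}+(1-\beta)^{\frac1{p-1}},\qquad c=\frac{\beta^{1/(p-1)}}{B}-\beta.$$

Let the random variable $W$ take the values $c/(1-\beta)$ and $-c/\beta$ with probabilities $(1-\beta)^{p-1}/A$ and $\beta^{p-1}/A$, respectively. Then

$$\mathbb E\,JW=0,\qquad\mathbb E|1-W|^p=\frac1A\Big(\frac{(1-\beta-c)^p}{1-\beta}+\frac{(\beta+c)^p}{\beta}\Big)=\frac1{AB^{p-1}}=C_p^{-p}.\tag{5.4}$$

Since $C_p>1$, we have $c\ne0$. Let $m>0$ and $M$ be the smaller and larger absolute values taken by $W$.

Apply Proposition 4.1 with $X=\{x:|x|\le M\text{ a.e.}\}$, $f(x)=\|x-u\|^p$, and $\nu$ the law of the constant function $W\mathbf 1$. By (5.4), $\operatorname{bar}(\nu)=0$ and

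$$\limsup_{n\to\infty}\operatorname{dist}(u,\operatorname{Fix}(T_n))\le1/C_p<1.$$

Suppose a method as in (ii) exists. For every large $n$, it returns with positive probability a $(C,\varepsilon)$-solution $x$ for $T_n$ with $T_nx=0$. Then $\|x\|\le\varepsilon$, so

$$1-\varepsilon\le C\operatorname{dist}(u,\operatorname{Fix}(T_n))+\varepsilon.$$

Letting $n\to\infty$ gives $\gamma\le2\varepsilon$, a contradiction.

(iii) Up to an isometry, we may use the norm $(d^{-1}\sum_j|x_j|^p)^{1/p}$ and take $u=\mathbf 1$. We use the correspondingly averaged pairing. Let the coordinates of $y$ be independent copies of $W$, and take $T=T_{0,y}$ from (4.1). This operator fixes $0$, so $\operatorname{dist}(u,\operatorname{Fix}(T))\le1$. Answer a query $x$ by $0$ if $\|Tx\|\le\eta$, and by $Tx$ otherwise.

Fix $x$, and let $\bar x$ be its coordinatewise projection onto $[-M,M]$. If $\|Tx\|>\eta$, then $\|\bar x-y\|\le\|x-y\|<\|y\|-\eta$. Consequently,

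$$\langle\bar x,Jy\rangle\ge\|y\|^p-\|\bar x-y\|\,\|y\|^{p-1}>\eta m^{p-1}.$$

By (5.4), the left side is an average of $d$ independent mean-zero variables bounded in absolute value by $M^p$. Hoeffding's inequality [9] bounds the probability that such an average exceeds $r>0$ by $\exp(-dr^2/(2M^{2p}))$. Hence

$$\Pr(\|Tx\|>\eta)\le e^{-\kappa_1\eta^2d},\qquad\kappa_1=\frac{m^{2p-2}}{2M^{2p}}.$$

Fix a deterministic method, and consider its queries and its output $x$ when all answers are zero. These are at most $N+1$ points, and they do not depend on $y$. Except with probability at most $(N+1)e^{-\kappa_1\eta^2d}$, the actual run is this run and $\|Tx\|\le\eta$.

On that event, success implies $\|x\|\le\varepsilon+\eta$. Since $y\in\operatorname{Fix}(T)$, it then implies

$$C\|u-y\|\ge1-2\varepsilon-\eta\ge C/C_p+\gamma/4.$$

But $\|u-y\|^p$ is an average of $d$ independent bounded variables with mean $C_p^{-p}$. By Hoeffding's inequality, the last event has probability at most $e^{-\kappa_2d}$ for some $\kappa_2=\kappa_2(p,C)>0$.

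With $\kappa=\min\{\kappa_1,\kappa_2\}$, the success probability averaged over $y$ is at most $(N+2)e^{-\kappa\eta^2d}$. The same bound holds after averaging over a randomized method. It must be at least $1/2$, which proves (iii). $\square$

## 6. Conclusion

We introduced a proximal mapping that satisfies a Fejér-type inequality in every uniformly convex space, with the objective replaced by its barycentric envelope. Combined with a relaxed step of $T$, it attains this envelope for bounded problems with a dimension-free number of evaluations.

For integral objectives and constraints in $L^p[0,1]$, the envelope is the largest lower semicontinuous guarantee obtainable from finitely many evaluations. The order of our evaluation bound is also optimal for deterministic methods in the worst case over $X$. For the nearest fixed point in $L^p[0,1]$, the exact approximation factor is $C_p$.
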